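# Noise-Corrected SVMs with a Wrong Noise Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise-corrected SVM of Stempfel and Ralaivola must be told the rate at which labels were flipped. We ask whether it still learns every separable distribution when it is told a fixed wrong rate. We consider zero-bias classifiers, regularization parameters $C=o(n)$, and continuous kernels on a compact metric space with no two collinear feature vectors. The answer is a trichotomy. The true rate works for every kernel. An underestimate works if and only if the kernel is universal, which gives a converse to Steinwart's theorem on the ordinary SVM. An overestimate works only for diagonal kernels. With the Gaussian or Laplace kernel in the plane, any overestimate leads to error nearly $1/2$ or more on some separable distribution, whatever $C$. We also determine the worst-case error on distributions with margin $\gamma$, with sharp constants as $\gamma\to0$.

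## 1 Introduction

Methods that correct for label noise need to know how much noise there is. We consider binary classification under the uniform classification noise of Angluin and Laird (1988), which flips each label independently with probability $\eta<1/2$. Stempfel and Ralaivola [SR] showed that the soft-margin SVM (CSVM) can fail on a linearly separable distribution corrupted in this way. They repaired it by replacing the hinge loss with an unbiased estimate of its noise-free value. The resulting algorithm, NSVM, takes $\eta$ as an input, and its analysis assumes that this input is right.

CSVM is simply NSVM run with the input $0$. The counterexample and the guarantee of [SR] are therefore two cases of one question: *which kernels survive which errors in the noise rate?* Under the assumptions of Section 2, and for $C=o(n)$, we show that (a) universality of the kernel is necessary and sufficient to survive an underestimate, and (b) no non-diagonal kernel survives an overestimate, however slight. We also show that (c) the comparison is reversed in the worst case over distributions with a given small margin. There an overestimate does only as much harm as an underestimate of half its size.

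Section 2 sets up the notation. Section 3 proves (a) and (b), and Section 4 proves (c). Section 5 discusses earlier work. The longest proof is given in the appendix.

## 2 Notation

The input space $\mathcal X$ is a compact metric space with at least two points. The kernel $k$ is continuous and satisfies $k(x,x)\le1$. Its reproducing kernel Hilbert space is $H$, its feature map is $\Phi$, and $w(x)=w\cdot\Phi(x)$. The kernel is *universal* if $H$ is dense in $C(\mathcal X)$. We assume that no two feature vectors are collinear:
$$k(x,x')^2<k(x,x)\,k(x',x')\qquad\text{for }x\ne x'. \tag{1}$$
This holds for all strictly positive definite kernels and for multiples of $(1+x\cdot x')^q$, $q\ge1$. It implies that $\Phi$ never vanishes.

For $(x,y)$ drawn from the noise-free distribution $D$, we put $z=y\Phi(x)$ and $\operatorname{err}(w)=\mathbb P(w\cdot z\le0)$. We call $D$ *separable* if $\operatorname{err}(u)=0$ for some $u\in H$. No margin is required.

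The learner sees $(x_i,\sigma_iy_i)_{i=1}^n$, where the signs $\sigma_i$ are independent of each other and of the sample, and $\mathbb P(\sigma_i=-1)=\eta$. It is given a guess $\hat\eta\in[0,1/2)$. Let
$$\theta=\frac1{1-2\eta},\qquad \kappa=\frac{\hat\eta-\eta}{1-2\eta}<\frac12 .$$
Write $\ell(t)=\max(0,1-t)$ and $t_i=w\cdot z_i$. As in the analysis of [SR], we use zero-bias hyperplanes. NSVM then solves
$$\min_{w\in H}\ \frac{\|w\|^2}{2C}+\hat R(w),\qquad \hat R(w)=\frac\theta n\sum_{i=1}^n\big[(1-\hat\eta)\ell(\sigma_it_i)-\hat\eta\,\ell(-\sigma_it_i)\big]. \tag{2}$$
The learner would normalize by $1/(1-2\hat\eta)$ instead of $\theta$, which only multiplies $C$ by a constant. The objective is coercive but need not be convex. A *solution* is a global minimizer.

Averaging over the noise gives $\mathbb E\hat R(w)=R(w)=\mathbb E\,\ell_\kappa(w\cdot z)$, where $\ell_\kappa(t)=(1-\kappa)\ell(t)-\kappa\ell(-t)$. We call $f=-\ell_\kappa'$ the *force*:
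$$f(t)=\begin{cases}1-\kappa,&t<-1,\\ 1,&-1<t<1,\\ \kappa,&t>1.\end{cases} \tag{3}$$
At $t=\pm1$, a force is any number between the two adjacent values. The *gain* of $w$ is
$$G(w)=R(0)-R(w)=\mathbb E\,g(w\cdot z),\qquad g(t)=\int_0^tf .$$

## 3 Failure of NSVM with a Wrong Noise Rate

**Definition 1 (Tolerance to a guess).** The kernel $k$ *tolerates the guess $\hat\eta$ at noise rate $\eta$* if, for every separable $D$, there is a sequence $C_n=o(n)$ for which the error of the solutions of (2) tends to $0$ in probability.

The definition in [SR] asks for agreement with the whole noise-free sample. Ours asks only for vanishing error, and it lets $C_n$ depend on $D$.

**Theorem 1.** *Let $k$ be as in Section 2, and let $\eta,\hat\eta\in[0,1/2)$.*

1. *If $\hat\eta=\eta$, then $k$ tolerates $\hat\eta$.*
2. *If $\hat\eta<\eta$, then $k$ tolerates $\hat\eta$ if and only if $k$ is universal.*
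3. *If $\hat\eta>\eta$, then $k$ tolerates $\hat\eta$ if and only if $k(x,x')=0$ for all $x\ne x'$, in which case $\mathcal X$ is finite.*

Part 1 and the sufficiency in part 2 are essentially known (see Section 5). The new statements are the two necessity claims.

### 3.1 From the Sample to the Distribution

**Lemma 1.** *(i) For all $W>0$,*
$$\mathbb E\sup_{\|w\|\le W}|\hat R(w)-R(w)|\le4\theta W/\sqrt n .$$
*(ii) Let $\kappa\le0$, $1\le C_n=o(n)$ and $W_n=(nC_n)^{1/4}$. With probability tending to one, all solutions of (2), for all $C\le C_n$, have norm at most $W_n$. Moreover, there is $\Delta_n=o_P(1)$ such that*
$$|\hat R(w)-R(w)|\le\Delta_n\min(1,\|w\|)\qquad\text{whenever }\|w\|\le W_n .$$

*Proof.* (i) Each bracket in (2) is a $1$-Lipschitz function of $\sigma_it_i$, and $\hat R(0)=R(0)=1-2\kappa\le\theta$. Symmetrization and contraction each cost a factor $2$, and the Rademacher average of the ball is at most $W/\sqrt n$ (Bartlett and Mendelson, 2002).

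(ii) Let $\xi_i=\theta\sigma_i-1$, which is centered and bounded by $2\theta$. Let $[t]$ denote $t$ clipped to $[-1,1]$. The odd part of $\ell$ is $-(t+[t])/2$, so
$$\hat R(w)=\frac1n\sum_i\Big(\ell_\kappa(t_i)-\xi_i\,\frac{t_i+[t_i]}2\Big).$$
Since $\ell_\kappa\ge0$, we get $\hat R(w)\ge-\|V\|\|w\|-\theta$, where $V=\frac1{2n}\sum_i\xi_iz_i=O_P(n^{-1/2})$. Comparing a solution with $0$ gives
$$\|w\|\le2C_n\|V\|+2\sqrt{\theta C_n}=o_P(W_n).$$
Let $\Delta_n$ be the supremum in (i) for $W=W_n$. It is $o_P(1)$ because $W_n=o(\sqrt n)$. On the unit ball $\hat R-R$ is linear, which gives the factor $\min(1,\|w\|)$. ∎

**Lemma 2.** *Suppose that $z$ takes finitely many values $z_j$, with probabilities $p_j$. For every $C>0$ and every local minimizer $w$ of (2), there are forces $f_j$ at the margins $w\cdot z_j$ such that*
$$w/C=\sum_jp_jf_jz_j+o(1). \tag{4}$$
*The remainder tends to $0$ almost surely as $n\to\infty$, uniformly in $C$ and $w$.*

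*Proof.* Grouping equal examples gives $\hat R(w)=\sum_jh_j(w\cdot z_j)$, where $h_j$ is piecewise linear with breakpoints $\pm1$. By the law of large numbers, its three slopes converge to $-p_j$ times the values in (3). At a local minimizer, the sum rule for generalized gradients (Clarke, 1983) gives $w/C=\sum_jF_jz_j$, with $-F_j$ between the one-sided derivatives of $h_j$ at $w\cdot z_j$. ∎

### 3.2 Overestimating the Noise Rate

If $\kappa>0$, every force lies in $[\kappa,1]$. By (4), NSVM is then a reweighted kernel mean classifier whose weights have ratio at most $1/\kappa$. Increasing $C$ does not loosen this constraint.

**Proposition 1.** *Let $\hat\eta>\eta$, and suppose that $k(x,x')\ne0$ for some $x\ne x'$. There is a separable distribution on $\{x,x'\}$ such that, almost surely for large $n$, every local minimizer of (2), for every $C$, misclassifies $x$.*

*Proof.* Label the two points so that $z\cdot z'<0$. By (1), this labeling is separable. Give $x$ probability $p$. By (4),
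$$w\cdot z/C\le p\|z\|^2+\kappa(1-p)\,z\cdot z'+o(1),$$
which is eventually negative if $p>0$ is small. ∎

For the usual radial kernels the failure is much more severe.

**Proposition 2.** *Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, have non-empty interior. Let $k(x,x')=\varphi(\|x-x'\|)$ be universal, with $\varphi'$ continuous and negative on $(0,\infty)$. For every $\hat\eta>\eta$ and $\beta\in(0,1)$, there is a finitely supported separable $D$ such that, almost surely for large $n$, every local minimizer of (2), for every $C$, has error at least $(1-\beta)/2$.*

*Proof.* Choose coordinates and the unit of length so that $\mathcal X$ contains the planar rectangle $[0,1]\times[-1,1]$. For $s\in(0,1)$ and an integer $m$, define $D$ by:

- the points $x_j^\pm=(j/m,\pm s/2)$, $1\le j\le m$, with labels $\pm1$ and probability $(1-\beta)/(2m)$ each;
- the point $x_0=(0,-1)$, with label $+1$ and probability $\beta$.

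Universality makes $D$ separable. Put $v_j=z_j^++z_j^-=\Phi(x_j^+)-\Phi(x_j^-)$. It suffices to show that $w\cdot v_j<0$ for all $j$, since one point of each pair is then misclassified.

The distances from $x_0$ to $x_j^\pm$ lie in $[1/2,2]$. Their squares differ by $2s$, and $x_j^+$ is the farther point. Hence $z_0\cdot v_j\le-cs$, where $c=\frac12\min_{[1/2,2]}|\varphi'|>0$.

Next, $z_i^\pm\cdot v_j=h(|i-j|/m)$, where $h(r)=\varphi(r)-\varphi(\sqrt{r^2+s^2})>0$. By Fubini's theorem,
$$I(s):=\int_0^1h(r)\,dr\le\int_0^2|\varphi'(\tau)|\min(\tau,s^2/\tau)\,d\tau .$$
Here $|\varphi'|$ is integrable and $\min(\tau,s^2/\tau)\le s$. Dominated convergence gives $I(s)=o(s)$ as $s\to0$.

Fix $s$ with $3I(s)<\kappa\beta cs$. Then fix $m$ with $\frac2m\sum_{i=0}^{m-1}h(i/m)\le3I(s)$. By (4),
$$w\cdot v_j/C\le3I(s)-\kappa\beta cs+o(1),$$
which is eventually negative for all $j$. ∎

This covers the Gaussian, Laplace and Matérn kernels of any fixed width. It applies even to clean data, that is, with $\eta=0$.

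### 3.3 Underestimating the Noise Rate

**Proposition 3.** *Let $\hat\eta<\eta$, and suppose that $k$ is not universal. There are a separable $D$ and $c>0$ with the following property. For every sequence $C_n=o(n)$, with probability tending to one, all solutions of (2), for all $C\le C_n$, have error at least $c$.*

The proof is in the appendix. It has three steps.

1. We select an extreme point $\mu$ among the measures of norm at most one that annihilate $H$. In $L^1(|\mu|)$, the space $H$ then obeys exactly one linear constraint.
2. If $\mu$ has finite support, we choose labels and probabilities for which (4) cannot hold at a classifier without errors.
3. If $\mu$ has infinite support, we choose separable labels that agree with the sign of $\mu$ outside a small set. Every accurate classifier then has less gain than a multiple of the mean classifier of no larger norm.

For $\hat\eta=0$, Proposition 3 extends the failure of CSVM found in [SR] to every non-universal kernel satisfying (1). The ability to fit all finite samples does not help. On the circle, for instance,
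$$k(x,x')=\sum_{j\ge2}2^{-j}\cos j(x-x')$$
is strictly positive definite, because a measure annihilating $H$ must have a trigonometric polynomial as its density. It is not universal, because the uniform measure annihilates $H$.

### 3.4 Proof of Theorem 1

Necessity follows from Propositions 1 and 3.

Let $\kappa\le0$. By (3), $\ell_\kappa(t)\ge\ell_\kappa(1)+\mathbf 1_{t\le0}$, so $\operatorname{err}(w)\le R(w)-\ell_\kappa(1)$. In both positive cases, $\inf_HR=\ell_\kappa(1)$:

- If $\kappa=0$ and $u$ separates $D$, then $R(\lambda u)\to0$ as $\lambda\to\infty$, by dominated convergence.
- If $k$ is universal, the label is a Borel function of $x$, and it can be approximated in $L^1$ by elements of $H$.

Take any $C_n\to\infty$ with $C_n=o(n)$. By Lemma 1(ii), for each fixed $v\in H$ the solutions satisfy $R(w)\le R(v)+\|v\|^2/(2C_n)+o_P(1)$. Hence $\operatorname{err}(w)\to0$ in probability.

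Finally, let $\kappa>0$ and let $k$ be diagonal. Continuity makes every point isolated, so $\mathcal X$ is finite. By (4), $w\cdot z_j/C\ge\kappa p_j\|z_j\|^2+o(1)$ at every atom, so the error is eventually zero. ∎

## 4 Analysis of the Solution under a Margin Assumption

The counterexamples above depend on $\kappa$. We now measure how much a margin protects a given distribution. In this section $z$ is any random vector in the unit ball of a separable Hilbert space, and (1) is not needed. We say that $D$ has *margin $\gamma$* if $u\cdot z\ge\gamma$ almost surely for some unit vector $u$. For $\gamma\in(0,1)$, set
$$\rho=|\kappa|\ \text{ if }\kappa\le0,\qquad\rho=\frac{\kappa(1-\gamma)}{2(1-\kappa)}\ \text{ if }\kappa>0 .$$

**Theorem 2.** *Let the unit vector $u$ separate $D$, and put $\pi=\mathbb P(u\cdot z<\gamma)$. If $C_n\to\infty$ and $C_n=o(\sqrt n)$, then all solutions of (2) with $C=C_n$ satisfy*
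$$\operatorname{err}(w)\le\frac{\rho+\gamma\pi}{\rho+\gamma}+o_P(1),$$
*where the remainder is uniform in $D$ and in the dimension.*

*Proof.* Since $\hat R$ is $\theta$-Lipschitz, $\|w\|\le2\theta C$. Let $\Delta_n$ be the supremum in Lemma 1(i) for $W=2\theta C+1$, so that $\mathbb E\Delta_n\to0$ uniformly. For $\|v\|\le1$, the optimality of $w$ gives
$$G(w+v)-G(w)\le\frac{w\cdot v+1/2}{C}+2\Delta_n. \tag{5}$$
Put $p=\operatorname{err}(w)$ and $t=w\cdot z$. We will deduce that
$$\gamma p-\rho(1-p)-\gamma\pi\le o_P(1), \tag{6}$$
which is the claim.

*First case: $\kappa\le0$.* Here $g\le1$, so $\|w\|^2\le2C(1+\Delta_n)$. Take $v=u$. The right side of (5) is then $o_P(1)$. Every margin increases by at most $1$, and the force is at least $1$ on $(-\infty,1)$. A point with $t\le0$ therefore gains at least $u\cdot z$. Any other point loses at most $|\kappa|$. The left side of (5) is thus at least $\gamma(p-\pi)-|\kappa|(1-p)$.

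*Second case: $\kappa>0$, and $\|w\|\le\sqrt C$ or $u\cdot w\le0$.* Take $v=u$ again. The right side of (5) is $o_P(1)$. No point loses, and a point with $t\le0$ gains at least $(1-\kappa)\,u\cdot z$. Hence $(1-\kappa)\gamma(p-\pi)\le o_P(1)$.

*Third case: $\kappa>0$, $\|w\|>\sqrt C$ and $u\cdot w>0$.* We turn $w$ towards $u$ by taking
$$v=u-\frac{u\cdot w}{\|w\|^2}\,w .$$
Then $w\cdot v=0$, $\|v\|\le1$ and $\|v-u/2\|=1/2$. There are three kinds of points.

- If $t\le0$, then $v\cdot z\ge u\cdot z$, and the point gains at least $(1-\kappa)\,u\cdot z$.
- If $0<t\le2$, then $v\cdot z\ge-2/\sqrt C$, and the point loses at most $2/\sqrt C$.
- If $t>2$, the margin stays above $1$. The point gains exactly $\kappa\,v\cdot z$, which is at least $-\kappa(1-u\cdot z)/2$.

Replace $u\cdot z$ by $\gamma$ in these bounds. This overstates the gain only when $u\cdot z<\gamma$, and then by at most $(1-\kappa)\gamma$. The left side of (5) is therefore at least
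$$(1-\kappa)\gamma(p-\pi)-\tfrac12\kappa(1-\gamma)(1-p)-2/\sqrt C .$$
Dividing by $1-\kappa$ gives (6). ∎

For a fixed separable $D$, the bound tends to $0$ if we let $\hat\eta\to\eta$ and then $\gamma\to0$. For distributions with margin $\gamma$ it equals $\rho/(\rho+\gamma)$. The next result shows that tuning $C$ cannot do much better.

**Proposition 4.** *In each case below, there is a finitely supported distribution in the plane with margin $\gamma$ such that, almost surely for large $n$, every local minimizer of (2), for every $C$, has error at least $p$.*

1. *$\kappa>0$, $\gamma\le1/2$, and $p\in(0,1)$ satisfies $\dfrac p{1-p}<\dfrac{\kappa(1-\gamma)}{2\gamma}$.*
2. *$\kappa<0$, $\gamma<1/25$, and $p=(1-5\sqrt\gamma)\dfrac{|\kappa|}{|\kappa|+\gamma}$.*

*Proof.* 1. Let $u=(1,0)$. Give probability $1-p$ to $z_1=(\gamma,\sqrt{1-\gamma^2})$ and probability $p$ to $z_2=\frac\gamma{1-\gamma}(u-z_1)$. Then
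$$u\cdot z_1=u\cdot z_2=\gamma,\qquad z_1\cdot z_2=-\gamma,\qquad\|z_2\|^2=\frac{2\gamma^2}{1-\gamma}\le1 .$$
By (4), $w\cdot z_2/C\le2p\gamma^2/(1-\gamma)-\kappa\gamma(1-p)+o(1)$, which is eventually negative.

2. Let $a=|\kappa|$, $s=\sqrt\gamma$ and $c=\gamma/(1-s)<2\gamma$. Take
$$z_1=(1,0),\qquad z_2=(0,1),\qquad z_3=(c,-s),$$
with probabilities $p_1=1-4s-p$, $4s$ and $p$. The vector $u=(\sqrt{1-\gamma^2},\gamma)$ has margin $\gamma$, since $u\cdot z_3\ge c(1-\gamma)-s\gamma=\gamma$. Also
$$p(a+c)\le a\,\frac{1-5s}{1-s}<a(1-4s),$$
so $pc<ap_1$.

Suppose that $w\cdot z_3>0$, so that $f_3\le1$. If $w_1>1$, then (4) gives $w_1/C\le-ap_1+pc+o(1)<0$, which is absurd. Hence $w_1\le1$ and $w_2<cw_1/s<1$. It follows that $f_2\ge1$ and $w_2/C\ge3s-o(1)>0$. Then $w_1>0$, so $f_1\le1$ and $w_1/C\le1+o(1)$. Therefore $w\cdot z_3/C\le c-3\gamma+o(1)<0$, a contradiction. ∎

Let $\gamma\to0$ with $\kappa/\gamma\to\alpha\in\mathbb R$. The upper and lower bounds then meet, and the worst-case large-sample error tends to
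$$\frac{|\alpha|}{1+|\alpha|}\quad(\alpha\le0),\qquad\qquad\frac{\alpha}{2+\alpha}\quad(\alpha\ge0).$$
Suppose that $\eta$ is known only to lie in an interval $[\eta_1,\eta_2]$, of length proportional to $\gamma$ and bounded away from $1/2$. In this limit the best guess is $(\eta_1+2\eta_2)/3$ rather than the midpoint.

## 5 Related Work

Long and Servedio (2010) showed that random classification noise defeats a broad class of convex potentials. Counterexamples for the hinge loss appear in [SR] and Manwani and Sastry (2013), and, for bounded noise, in Awasthi et al. (2015). These works concern linear classifiers. The light distant point in Proposition 2 and the three-point example in Proposition 4 adapt Long and Servedio's construction.

On the positive side, Steinwart (2001) proved that CSVM with a universal kernel withstands uniform noise. Cannings, Fan and Samworth (2020) give rates for Gaussian SVMs with noisy labels. Steinwart, Hush and Scovel (2006) relate the density of a function class to its ability to approximate Bayes risks. That does not yield Proposition 3, where $H$ already contains a perfect classifier and a gap in surrogate risk need not cause any error. We know of no earlier proof that noise tolerance on separable data requires universality.

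Natarajan et al. (2013) and Patrini et al. (2017) extended the unbiased correction to general losses, and tuned or estimated the rates in their experiments. Blanchard et al. (2016) prove consistency of a cost-sensitive kernel method with consistently estimated rates. Kiryo et al. (2017) observed that unbiased risk estimates can become negative and cause overfitting. That is a finite-sample effect, whereas Propositions 1 and 2 persist with unlimited data.

The closest relative of those two propositions concerns the linear "unhinged" loss. Van Rooyen, Menon and Williamson (2015) showed that it produces the kernel mean classifier, and Long and Servedio (2022) showed that this classifier can be no better than chance. Our results show that an arbitrarily small overestimate passes this defect on to NSVM, even with a universal kernel.

Finally, Ben-David et al. (2012) studied hinge loss minimization under adversarial label errors, and found a worst-case error of the order of the noise rate divided by the margin. Section 4 has the same order at $\hat\eta=0$. It adds the limiting constants for uniform noise, and it covers overestimation, where the expected loss is non-convex and unbounded below.

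## 6 Conclusion and Outlook

The two ways of misjudging the noise rate have different consequences. A universal kernel absorbs any underestimate in the limit, and no other kernel satisfying (1) does. An overestimate cannot be absorbed by any non-diagonal kernel, although at a small fixed margin it is the cheaper mistake in the worst case.

Three questions remain. Our results concern zero-bias classifiers, and an unpenalized bias may change the class of tolerant kernels. The distribution of Section 7.3 need not have a positive margin, so more kernels may tolerate underestimates if a margin is required. Lastly, that construction is the only counterexample here that needs $C=o(n)$, and we do not know whether it can be extended to larger $C$.

## 7 Appendix: Proof of Proposition 3

Throughout, $a=-\kappa>0$.

### 7.1 An Extreme Annihilating Measure

We use the extreme point argument of de Branges (1959); see also Douglas (1964). Since $k$ is not universal, the Hahn–Banach and Riesz theorems give a non-zero signed measure annihilating $H$. The annihilating measures of total variation at most $1$ form a weak-$*$ compact convex set. By the Krein–Milman theorem this set has an extreme point $\mu$, necessarily of total variation $1$. Write $\mu=s\nu$, where $\nu=|\mu|$ is a probability measure and $s$ takes the values $\pm1$.

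We claim that
$$\text{the closure of }H\text{ in }L^1(\nu)\text{ is }\Big\{\psi:\int\psi\,d\mu=0\Big\}. \tag{7}$$
By duality, it suffices to show that a bounded function $\chi$ such that $\chi\mu$ annihilates $H$ is constant $\nu$-almost everywhere. After an affine change we may assume $1/4\le\chi\le3/4$. With $\lambda=\int\chi\,d\nu$,
$$\mu=\lambda\,\frac{\chi\mu}{\lambda}+(1-\lambda)\,\frac{(1-\chi)\mu}{1-\lambda}$$
is a convex combination of two annihilating measures of total variation $1$. Extremality gives $\chi=\lambda$, which proves (7).

### 7.2 First Case: Finite Support

Let the support be $x_1,\dots,x_m$, with masses $\nu_i$ and signs $s_i$, and let $\nu_1$ be the largest mass. The vectors $e_i=\nu_is_i\Phi(x_i)$ sum to zero, so $m\ge3$ by (1). Since $\sum_{i\ge2}(-e_1\cdot e_i)=\|e_1\|^2>0$, we can order the remaining points so that $-e_1\cdot e_2<\|e_1\|^2$.

Choose the labels $y_2=-s_2$ and $y_i=s_i$ for $i\ne2$. They are separable: by (7), some element of $H$ has margin $(1-\nu_2)/\nu_2$ at $x_2$ and margin $1$ at the other points. Put
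$$b=\sum_{i\ge3}\nu_iz_i=\nu_2z_2-\nu_1z_1=-e_1-e_2 .$$
Then $b\cdot z_1<0$. Hence the component of $b$ orthogonal to $z_1$ is $v=b+\lambda z_1$ with $\lambda>0$. By (1), $\nu_2\,z_2\cdot v=\|v\|^2>0$.

Give probability $q$ to $x_2$, share probability $q^2$ equally among $x_3,\dots,x_m$, and give the rest to $x_1$. Suppose that a local minimizer $w$ has all its margins $t_i=w\cdot z_i$ positive. Then $w\cdot b>0$ and $w\cdot v>0$. Since $\nu_2\le\nu_1$, we also have $t_2>t_1$.

- If $t_2>1$, then (4) gives $w\cdot v/C=-aq\,z_2\cdot v+O(q^2)+o(1)$.
- If $t_2\le1$, then $0<t_1<1$, and (4) gives $w\cdot b/C=z_1\cdot b+O(q)+o(1)$.

For a small fixed $q$ and large $n$, both right sides are negative, a contradiction. Thus every local minimizer, for every $C$, misclassifies at least one atom.

### 7.3 Second Case: Infinite Support

**Labels.** There is $u_0\in H$ that is non-zero $\nu$-almost everywhere. To see this, take a random element whose coordinates in an orthonormal basis of $H$ are independent centered Gaussians with variances $4^{-j}$. Its value at any $x$ is a non-degenerate Gaussian because $\Phi(x)\ne0$, and Fubini's theorem applies. Set
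$$M=\{su_0>0\},\qquad B=\Big\|\int_M\Phi\,d\mu\Big\| .$$
We have $B>0$, since $\int_Mu_0\,d\mu=\frac12\int|u_0|\,d\nu>0$.

Let $\beta>0$ be small. An infinite support provides arbitrarily many disjoint sets of positive measure, so there is a set $N_0$ with $0<\nu(N_0)<\beta/2$. The function $\psi=s\,(1-\mathbf 1_{N_0}/\nu(N_0))$ satisfies $\int\psi\,d\mu=0$. By (7), some $u\in H$ has $\|u-\psi\|_{L^1(\nu)}<\beta/2$.

We may assume that $u\ne0$ almost everywhere. Indeed, the zero sets of $u+\lambda u_0$ are almost disjoint for distinct $\lambda$, so all but countably many are null. Let $y=\operatorname{sign}u$ and $N=\{y\ne s\}$. On $N\setminus N_0$ we have $|u-\psi|\ge1$. Hence $\nu(N)<\beta$.

**Probabilities.** Put $A=(1+a)^2/a$ and
$$\omega=1+a\mathbf 1_M\ \text{ outside }N,\qquad\omega=(1+a)/a\ \text{ on }N .$$
Let $D$ have labels $y$ and marginal $\omega\nu/Z$, where $Z=\int\omega\,d\nu\in[1,\,1+a+A\beta]$. It is separated by $u$.

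The function $\omega ys$ equals $1+a\mathbf 1_M$ outside $N$, and differs from it by at most $A$ on $N$. Since $Z\,\mathbb Ez=\int\omega ys\,\Phi\,d\mu$ and $\int\Phi\,d\mu=0$,
$$\|\mathbb Ez\|\ge\frac{aB-A\beta}{1+a+A\beta}. \tag{8}$$

**Accurate classifiers have small gain.** We claim that, for all real $t$,
$$\omega g(t)\le\begin{cases}(1+a)t+a\min(1,|t|)\,\mathbf 1_{t<0}&\text{outside }N,\\ -(1+a)t+A\min(1,|t|)&\text{on }N.\end{cases}$$
Outside $N$ we have $1\le\omega\le1+a$. For $t\ge0$ the bound follows from $g(t)\le t$. For $t<0$ it follows from $g(t)=(1+a)t+a\min(1,|t|)<0$. On $N$, the function $\omega g(t)+(1+a)t$ is non-positive for $t\le0$, equals $At$ on $[0,1]$, and is constant for $t\ge1$. This proves the claim.

Take $t=y\,w(x)$ and integrate against $\nu$. The linear terms contribute $(1+a)\int w\,d\mu=0$. Using $|t|\le\|w\|$, $\nu(t<0)\le Z\operatorname{err}(w)$ and $Z\ge1$, we obtain
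$$G(w)\le\big(a\operatorname{err}(w)+A\beta\big)\min(1,\|w\|)\qquad\text{for all }w\in H. \tag{9}$$

**Solutions have large gain.** We may assume $C_n\ge1$ and work on the event of Lemma 1(ii). Let $w$ be a solution for some $C\le C_n$. If $w=0$, its error is $1$. Otherwise put $r=\min(1,\|w\|)$ and $w'=r\,\mathbb Ez/\|\mathbb Ez\|$.

All margins of $w'$ lie in $[-1,1]$, so $G(w')=r\|\mathbb Ez\|$. Since $\|w'\|\le\|w\|$, optimality gives $\hat R(w)\le\hat R(w')$. Therefore
$$G(w)\ge r\big(\|\mathbb Ez\|-2\Delta_n\big).$$
Combining this with (8) and (9) yields
$$a\operatorname{err}(w)\ge\frac{aB-A\beta}{1+a+A\beta}-A\beta-2\Delta_n .$$
Neither $A$ nor $B$ depends on $\beta$. For a sufficiently small fixed $\beta$, it follows that $\operatorname{err}(w)\ge B/(2+2a)$ for all these solutions, with probability tending to one. ∎

## References

[SR] G. Stempfel and L. Ralaivola. Manuscript introducing NSVM for uniform classification noise. A class-conditional version appeared as *Learning SVMs from sloppily labeled data*, ICANN, 2009.

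D. Angluin and P. Laird (1988). Learning from noisy examples. *Machine Learning* 2.

P. Awasthi, M.-F. Balcan, N. Haghtalab and R. Urner (2015). Efficient learning of linear separators under bounded noise. *COLT*.

P. Bartlett and S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.

S. Ben-David, D. Loker, N. Srebro and K. Sridharan (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.

G. Blanchard, M. Flaska, G. Handy, S. Pozzi and C. Scott (2016). Classification with asymmetric label noise: consistency and maximal denoising. *Electronic Journal of Statistics* 10.

L. de Branges (1959). The Stone–Weierstrass theorem. *Proc. AMS* 10.

T. Cannings, Y. Fan and R. Samworth (2020). Classification with imperfect training labels. *Biometrika* 107.

F. Clarke (1983). *Optimization and Nonsmooth Analysis*. Wiley.

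R. Douglas (1964). On extremal measures and subspace density. *Michigan Math. J.* 11.

R. Kiryo, G. Niu, M. du Plessis and M. Sugiyama (2017). Positive-unlabeled learning with non-negative risk estimator. *NIPS*.

P. Long and R. Servedio (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.

P. Long and R. Servedio (2022). The perils of being unhinged. *Neural Computation*; arXiv:2112.04590.

N. Manwani and P. Sastry (2013). Noise tolerance under risk minimization. *IEEE Trans. Cybernetics* 43.

N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari (2013). Learning with noisy labels. *NIPS*.

G. Patrini, A. Rozza, A. Menon, R. Nock and L. Qu (2017). Making deep neural networks robust to label noise: a loss correction approach. *CVPR*.

B. van Rooyen, A. Menon and R. Williamson (2015). Learning with symmetric label noise: the importance of being unhinged. *NIPS*.

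I. Steinwart (2001). On the influence of the kernel on the consistency of support vector machines. *JMLR* 2.

I. Steinwart, D. Hush and C. Scovel (2006). Function classes that approximate the Bayes risk. *COLT*.
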